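# Learning the Mean of a Non-crossing Quantile Network When the Gaps Are Rough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-crossing quantile network represents $K$ conditional quantiles by their average, the Mean, and their successive differences, the Gaps. We ask how well a smooth Mean can be learned when the Gaps are rough. Suppose that in a $d$-dimensional covariate the Gaps have smoothness $\alpha\le1$ and the Mean has smoothness $\beta>\alpha$, and that the conditional density has smoothness $\lambda$ in the response. For every fixed $K\ge2$, we prove that the minimax error from $N$ observations is $N^{-e+o(1)}$, where
$$e=\min\Big\{\frac{\beta}{2\beta+d},\ \frac{(1+\lambda)\alpha}{2\alpha+d},\ \frac{K_\lambda}{2+d/\beta+(K_\lambda-1)d/\alpha}\Big\},\qquad K_\lambda=K+\frac{\alpha}{d\lambda}.$$
Thus the number of quantiles enters the exponent, and in the third regime every additional quantile makes the Mean polynomially harder to learn. We also determine the exponent when $K$ is a power of $N$ and the densities are only bounded above and below. In that model, the usual regression exponent is recovered exactly when $K$ reaches $N^{\beta/(2\beta+d)}$.

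## 1 Introduction

Distributional learning is often used to make decisions that depend on a single summary of the fitted distribution. In quantile-based reinforcement learning, for example, an agent estimates $K$ quantiles of the return and then ranks actions by their average (Dabney et al., 2018).

The non-crossing quantile (NQ) network of Shen et al. (2025) gives this average its own module. A Mean net predicts the average, and a Gaps net predicts the differences between adjacent quantiles. The two modules may have different architectures. The accompanying theory, however, assigns one smoothness index to all curves, so its rate is governed by the rougher module.

This raises a question. If the Mean is much smoother than the Gaps, can it be learned at its own rate? The two extremes suggest that it can. With one quantile there are no Gaps, and the average of all quantiles is the conditional expectation, which least squares estimates without reference to the shape of the noise. We show that the intermediate cases behave differently. Our contributions are as follows.

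**(a)** We determine the minimax exponent of the Mean for every fixed $K\ge2$, and more generally of any linear combination of $K$ quantiles with nonzero weights. The lower bound applies to every architecture and training method.

**(b)** We construct an estimator that attains this exponent, using $K$-tuples of nearby observations. It improves polynomially on the rate of the individual quantile curves whenever $\lambda>0$. For $\lambda=0$, no polynomial improvement is possible.

**(c)** For densities that are only bounded above and below, we determine the exponent when $K$ grows polynomially with $N$.

**Table 1.** Results for a smooth target with rough components. The exponents $e_0,\dots,e_3$ are defined in (2).

| Paper | Target | Error exponent | Matching lower bound for a smoother target |
|---|---|---|---|
| Shen et al. (2025) | $K$ quantile curves | $e_0$ | no |
| Kallus and Oprescu (2023) | difference of two quantiles | depends on nuisance errors | no |
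| Gao and Han (2020) | difference of two means, $\beta\le1$ | $\min\{e_1,\frac{2}{2+d/\beta+d/\alpha}\}$ | yes |
| This paper | combination of $K$ quantiles | $\min\{e_1,e_2,e_3\}$ | yes |

Section 2 reviews related work. Section 3 describes the model and the estimator. Section 4 gives the bounds for fixed $K$, and Section 5 treats growing $K$. Section 6 concludes. All proofs are in the appendix.

## 2 A Review of Estimation with Rough Nuisance Functions

The exponent $\beta/(2\beta+d)$ is classical for a regression function (Stone, 1982) and for a single quantile curve (Chaudhuri, 1991). Padilla et al. (2022) and Shen et al. (2025) study rates of this form for quantile networks. These results do not exploit extra smoothness in a combination of curves.

That issue is better understood for means and variances. Wang et al. (2008) and Shen et al. (2020) quantified the effect of a rough mean on variance estimation. Gao and Han (2020) estimated a smooth difference of two rough regression functions by matching close pairs. Their exponent is the value our third term would take at $K_\lambda=2$. Kennedy et al. (2024) developed a general minimax theory for such treatment effects, extended by Hou and Li (2026) and Liu and Neykov (2026). For variance estimation under rough design, Aronow and Lopatto (2026) and Dobriban et al. (2026) improve close pairs by a correction at a second spatial scale.

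For quantiles, Kallus and Oprescu (2023) give a debiased learner of conditional quantile treatment effects. Its gain comes from estimating the conditional density, which in our model may depend arbitrarily on the covariate. Zhang et al. (2026) construct higher-order estimators of marginal quantile effects. We know of no earlier minimax exponent that depends on the number of quantiles averaged.

Several of our tools are borrowed. The hyperbolic truncation of products goes back to Smolyak (1963), and it appears in the higher-order estimators of Robins et al. (2008). Designs supported on separated cubes are used by Shen et al. (2020) and Kennedy et al. (2024). Moment-matching priors come from Lepski et al. (1999). The nonlinearity of quantiles along an affine family of distributions is also used for lower bounds in arXiv:2612.35086.

## 3 Methodology

### 3.1 Background and problem formulation

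We observe $N$ independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$. Let $\mathcal X$ be the support of $X$, let $F(\cdot\mid x)$ be the conditional distribution function, and let $Q_k(x)$ be its quantile at level $\tau_k$, where $0<\tau_1<\dots<\tau_K<1$. Given nonzero weights $c_k$, the target is
$$v(x)=\sum_{k=1}^Kc_kQ_k(x).\tag{1}$$
The Mean of the NQ network corresponds to $c_k=1/K$.

We write $|x|$ for the maximum norm. The Hölder class $\mathcal H^\beta(B)$ consists of functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$, with the highest ones Hölder continuous of order $\beta-\lceil\beta\rceil+1$ and constant $B$. Fix $0<\alpha\le1$, $\beta>\alpha$ and $\lambda\ge0$.

**Assumption 1.** $X$ has a density $p\le B$, and $\mathbb P(|X-x|\le\rho)\ge\rho^d/B$ for all $x\in\mathcal X$ and $0<\rho\le1$.

**Assumption 2.** On $\mathcal X$, we have $|Q_k|\le B$ and $|Q_k(x)-Q_k(x')|\le B|x-x'|^\alpha$ for every $k$. The function $v$ extends to a member of $\mathcal H^\beta(B)$ on $[0,1]^d$.

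**Assumption 3.** For every $x\in\mathcal X$ and $k$, the conditional law has a density $f(\cdot\mid x)$ on $[Q_k(x)-1/B,\,Q_k(x)+1/B]$ with values in $[1/B,B]$. If $\lambda>0$, this density belongs to $\mathcal H^\lambda(B)$ on that interval.

For the NQ network with fixed $K$, Assumption 2 says, up to constants, that the Mean is $\beta$-smooth and the Gaps are $\alpha$-smooth. As in Shen et al. (2025), smoothness in $x$ is imposed only on the $K$ modelled curves. Throughout, $B$ is a sufficiently large constant depending on the fixed parameters.

The minimax risk over this model is
$$\mathcal M_N=\inf_{\hat v}\sup_P\ \mathbb E\int(\hat v-v)^2\,dP_X .$$
Put $t=\alpha/d$ and $K_\lambda=K+t/\lambda$, with $K_0=\infty$. Define
$$e_0=\frac{\alpha}{2\alpha+d},\quad e_1=\frac{\beta}{2\beta+d},\quad e_2=(1+\lambda)e_0,\quad \frac1{e_3}=\frac1{K_\lambda}\cdot\frac1{e_1}+\Big(1-\frac1{K_\lambda}\Big)\frac1t,\tag{2}$$
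and $e=\min\{e_1,e_2,e_3\}$. Then $e=e_0$ if $\lambda=0$, and $e>e_0$ otherwise.

The symbols $\lesssim$, $\asymp$ and $O$ hide constants that are uniform over the model. The symbols $\lessapprox$ and $\tilde O$ also hide powers of $\log N$. All bounds are for sufficiently large $N$.

### 3.2 An estimating equation of degree $K$

We first explain the idea informally. Let $\hat Q_k$ be a pilot estimate, and write $h_k=Q_k-\hat Q_k$ and $f_k=f(\hat Q_k(x)\mid x)$. The mean quantile score $\theta_k=\tau_k-F(\hat Q_k(x)\mid x)$ is approximately $f_kh_k$. The usual correction divides by $f_k$, but this function is too rough to be estimated. We therefore clear the denominators:
$$\Big(\prod_kf_k\Big)\Big(v-\sum_kc_k\hat Q_k\Big)\approx\sum_kc_k\theta_k\prod_{i\ne k}f_i.\tag{3}$$
Both sides are polynomials of degree $K$ in local expectations. They can be estimated from any small cell that contains $K$ observations, even when most cells are empty.

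The densities in (3) require smoothing in the response, and the resulting bias multiplies the pilot error. We remove most of this bias by estimating $h_k$ on a sequence of intermediate grids.

### 3.3 Construction of the estimator

Assume $\lambda>0$. Fix $e'\in(e_0,e)$, $e''\in(e_0,\min\{e',t\})$ and an integer $L$. Split the data into $1+K+2L$ folds with independent Poisson sizes of mean $n=N/\{2(1+K+2L)\}$. If the sizes sum to more than $N$, which has exponentially small probability, output zero. Set
$$r=n^{-e_0},\quad u=n^{-e''},\quad \varepsilon=n^{-e'},\quad H=\varepsilon^{1/\beta},\quad w_l=r(u/r)^{l/L}\quad(0\le l\le L),$$
$$J=\lceil\lambda^{-1}\log_2(u/\varepsilon)\rceil,\quad J_l=\lceil\lambda^{-1}\log_2(w_{l-1}/\varepsilon)\rceil,\quad a_l=(u/w_{l-1})^{1/\lambda}\quad(1\le l\le L).$$
Let $\delta_l$ and $\delta$ be the largest powers of $1/2$ not exceeding $w_l^{1/\alpha}$ and $\varepsilon^{1/\alpha}$. Put $m_l=n\delta_l^d$ and $m=n\delta^d$.

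We call dyadic cubes of side $\delta_l$ *level-$l$ cubes*, and those of side $\delta$ *cells*. A cube $I$ is *active* if it meets $\mathcal X$. We write $I^*$ for the concentric cube with three times its side.

**Step 1: pilot.** Use the first fold. If $X_i$ lies in the level-0 cube $I$, let $q_{k,i}$ be the empirical $\tau_k$-quantile of the responses with covariates in $I^*$. Define
$$\hat Q_k(x)=\min_i\{q_{k,i}+B|x-X_i|^\alpha\},$$
or zero if the fold is empty. When $\lambda=0$, we use only this step and output $\sum_kc_k\hat Q_k$, clipped to $[-B,B]$.

For the remaining steps, let $\Psi$ be a bounded kernel on $[-1/(2B),1/(2B)]$ with integral one and vanishing moments of orders $1,\dots,\lceil\lambda\rceil$. For a cube $A$, a bandwidth $a\le1$ and a specified fold, put
$$Z_k(A)=\frac{1}{n\operatorname{vol}A}\sum_{X_i\in A}\big(\tau_k-1\{Y_i\le\hat Q_k(X_i)\}\big),\qquad W_k^a(A)=\frac{1}{n\operatorname{vol}A}\sum_{X_i\in A}\frac1a\Psi\Big(\frac{Y_i-\hat Q_k(X_i)}a\Big).$$

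**Step 2: intermediate corrections.** For $l=1,\dots,L$ and $x$ in a level-$l$ cube $I$, define recursively
$$V_{k,l}(x)=\Lambda_{k,l}(I)\Big\{Z_k(I^*)-\sum_{j<l}W_k^{a_j}(I^*)V_{k,j}(x)\Big\},\qquad \Lambda_{k,l}(I)=\frac1{\max\{W_k^{1/\sqrt{m_l}}(I^*),\,3^{-d}B^{-2}\}}.\tag{4}$$
Each level uses two new folds, one for $\Lambda_{k,l}$ and one for the statistics $Z_k$ and $W_k^{a_j}$.

**Step 3: products within cells.** Assign one of the remaining $K$ folds to each index $k$. For a cell $C$ with centre $z_C$, put
$$\Delta_{k,0}=W_k^1(C),\qquad \Delta_{k,j}=W_k^{2^{-j}}(C)-W_k^{2^{1-j}}(C)\quad(j\ge1).$$
For $\mathbf j\in\mathbb N_0^K$, let $|\mathbf j|$ be the sum of its entries, and let $\mathbf j_{-k}$ omit entry $k$. Define
$$D=\sum_{|\mathbf j|\le J}\prod_i\Delta_{i,j_i},\qquad G_k=\sum_{|\mathbf j_{-k}|\le J}\prod_{i\ne k}\Delta_{i,j_i},\qquad T_{k,l}=\sum_{|\mathbf j_{-k}|\le J<|\mathbf j|\le J_l}\prod_i\Delta_{i,j_i},$$
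where the middle sum is over $\mathbf j_{-k}$ only. Then set
$$R=\sum_kc_k\Big\{D\,\hat Q_k(z_C)+G_kZ_k(C)-\sum_{l=1}^LT_{k,l}V_{k,l}(z_C)\Big\}.\tag{5}$$

**Step 4: local polynomial fit.** Given $x_0$, let $\Phi_C$ list the monomials of degree less than $\beta$ in $(z_C-x_0)/H$, starting with the constant. Summing over cells with $|z_C-x_0|\le2H$, form
$$\hat\Gamma=(\delta/H)^d\sum_CD(C)\Phi_C\Phi_C^\top,\qquad \hat s=(\delta/H)^d\sum_CR(C)\Phi_C.$$
Let $\hat v(x_0)$ be the first entry of $\hat\Gamma^{-1}\hat s$, clipped to $[-B,B]$, or zero if $\hat\Gamma$ is singular.

The estimate $\hat v$ can replace the Mean of any fitted NQ network. This shifts all $K$ outputs equally, so they remain non-crossing.

## 4 Learning Guarantees

In this section $K\ge2$ is fixed, and Assumptions 1–3 hold.

### 4.1 Upper bound

The first two lemmas provide the tuning parameters and the accuracy of the pilot.

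**Lemma 1 (Tuning).** Let $\lambda>0$ and $e'\in(e_0,e)$. Then $(r\log n)^{1+\min\{\lambda,1\}}\lesssim\varepsilon$. Moreover, $e''$ and $L$ can be chosen so that, for $1\le l\le L$,
$$m_la_l\ge1,\qquad m_l^{-\min\{1/4,\lambda/2\}}\le \frac{w_l}{w_{l-1}},\qquad \frac{2^J(1+1/m)^{K-1}}{nH^d}\lesssim\varepsilon^2.\tag{6}$$

**Lemma 2 (Pilot).** Each $\hat Q_k$ is $\alpha$-Hölder with constant $B$. With probability $1-O(1/n)$, we have $\max_k\sup_{\mathcal X}|h_k|\lesssim r\log n$. The constants do not depend on $K$.

The next two lemmas use this tuning. They are conditional on a pilot that satisfies Lemma 2.

**Lemma 3 (Corrections).** For $x\in\mathcal X$ and $1\le l\le L$:

1. $\big|h_k(x)-\sum_{j\le l}\mathbb EV_{k,j}(x)\big|\lessapprox w_l$ and $|\mathbb EV_{k,l}(x)|\lessapprox w_{l-1}$.
2. $\mathbb EV_{k,l}(x)^2\lessapprox1/m_l$.
3. $\operatorname{Var}\big(\int gV_{k,l}\,dx\big)\lessapprox n^{-1}\int g^2dx$ for every deterministic $g$ supported on active level-$l$ cubes.

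**Lemma 4 (Estimating equation).** Let $\bar p(C)=P_X(C)/\operatorname{vol}C$ and $\sigma^2=2^Jm^{-1}(1+1/m)^{K-1}$. Uniformly over cells,
$$\mathbb ER=v(z_C)\,\mathbb ED+\tilde O(\varepsilon),\qquad \mathbb ED\ge\{\bar p(C)/B\}^K-o(1),\qquad |\mathbb ED|+|\mathbb ET_{k,l}|\lesssim1,$$
$$\operatorname{Var}D+\operatorname{Var}(G_kZ_k)\lessapprox\sigma^2,\qquad \operatorname{Var}T_{k,l}\lessapprox\sigma^2/a_l.$$

A coarse correction needs a narrow bandwidth, which inflates the variance of $T_{k,l}$ by $1/a_l$. But it multiplies a variable with second moment of order $1/m_l$, and $m_la_l\ge1$. The corrections therefore do not increase the order of the variance.

**Theorem 1 (Upper bound).** For every $\eta>0$, the estimator can be tuned so that
$$\sup_P\sup_{x_0\in\mathcal X}\mathbb E\{\hat v(x_0)-v(x_0)\}^2\lesssim N^{-2e+\eta}.$$

### 4.2 Lower bound

The degree $K$ in (3) cannot be reduced, because the polynomial on its right side is irreducible. The next lemma turns this algebraic fact into two priors that fewer than $K$ observations cannot distinguish.

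**Lemma 5 (Priors).** Let $\gamma_1,\dots,\gamma_K$ be nonzero and $0<\vartheta<1/2$. There is $z>0$ such that, for all sufficiently small $b>0$, there are finitely supported laws $\pi_+$ and $\pi_-$ of $(f,\mu)\in[1-\vartheta,1+\vartheta]^K\times[-1,1]^K$ with these properties:

1. They have the same marginal law of $f$.
2. They have the same moments of total degree at most $K-1$.
3. Under $\pi_\pm$, we have $\sum_k\gamma_k\mu_k/(f_k+b\mu_k)=\pm z$ almost surely.

In the proof of the next theorem, $\mu_k$ is the height of a narrow feature of the density near $Q_k$. Distinguishing the two priors requires $K$ nearby covariates and also a response inside such a feature. The first requirement produces $K$ in $K_\lambda$, and the second produces $\alpha/(d\lambda)$.

**Theorem 2 (Lower bound).** For every $\eta>0$,
$$\mathcal M_N\gtrsim N^{-2e_1}+N^{-2e_2-\eta}.$$
If $e_3<\min\{e_1,e_2\}$, then also $\mathcal M_N\gtrsim N^{-2e_3}$.

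### 4.3 The effect of the number of quantiles

**Corollary 1.** For every fixed $K\ge2$, we have $\mathcal M_N=N^{-2e+o(1)}$. In particular:

1. The Mean has its own regression exponent $e_1$ if and only if $\alpha/d\ge e_1$ and $(1+\lambda)e_0\ge e_1$.
2. If $\lambda=0$, the exponent is $e_0$, however smooth the Mean is.
3. If $\lambda\ge1$ and $\alpha/d<e_1$, the exponent is $e_3$. It decreases strictly with $K$, with limit $\alpha/d$.

For illustration, take $d=8$, $\alpha=\lambda=1$ and $\beta=4$. A single quantile curve as smooth as the Mean has exponent $0.25$, and the rough curves have exponent $0.1$. The Mean has exponent $(8K+1)/(64K-24)$. This is about $0.163$ for $K=2$, $0.149$ for $K=3$ and $0.128$ for $K=19$.

## 5 Applications to Networks with Many Quantiles

Distributional reinforcement learning uses many quantiles, so that their average approximates the expected return. Such an average should eventually be as easy to learn as an expectation. We determine when this happens without any smoothness of the density. Let $\tau_k=k/(K+1)$ and $c_k=1/K$, and replace Assumption 3 by the following condition.

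**Assumption 4.** For every $x\in\mathcal X$, the conditional law is supported on $[0,1]$ and has a density there with values in $[1/B,B]$.

**Theorem 3.** Let $K=\lceil N^\kappa\rceil$ with $\kappa>0$. Under Assumptions 1, 2 and 4, with $B$ independent of $K$,
$$\mathcal M_N=N^{-2\min\{e_1,\ \max\{e_0,\kappa\}\}+o(1)}.$$

Up to $K=N^{e_0}$, the Mean has the same exponent as the rough curves. Between $N^{e_0}$ and $N^{e_1}$, its minimax error is $K^{-1+o(1)}$. Beyond $N^{e_1}$, the Gaps no longer affect the rate. In the last two regimes, local polynomial least squares attains the exponent.

## 6 Conclusion

Separating the Mean from the Gaps in the architecture does not separate their statistical difficulty. For fixed $K$, the exponent of the Mean depends on the smoothness of the density, the roughness of the Gaps and the number of quantiles.

The results have limits. We determine exponents, and leave subpolynomial factors open. We treat $\alpha\le1$, and the estimator uses the smoothness parameters. Our lower bounds use designs supported on separated cubes and densities that vary rapidly with the covariate, so stronger assumptions could change the answer. Finally, we do not claim that minimizing the check loss over NQ networks attains these rates. Finding a network training objective that does is a natural next problem.

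# Appendix

## A Proofs of Theorems and Lemmas

For upper bounds, we treat the folds as independent Poisson samples. For lower bounds, we give the estimator a Poisson sample of mean size $n=2N$. Estimators may be clipped to $[-B,B]$, so both reductions cost only an exponentially small additive term. Lemmas S1–S3 are in Appendix B.

### A.1 Proof of Lemma 1

If $1/t\ge1/e_1$, then $K_\lambda\ge2$ gives $1/e_3\ge(1/e_1+1/t)/2$. Otherwise $1/e_1\ge(1/e_1+1/t)/2$. Since $1/e_1>2$ and $1/e_0=2+1/t$, in both cases
$$\min\{e_1,e_3\}\le2e_0.\tag{7}$$
Thus $e'<e\le(1+\min\{\lambda,1\})e_0$, which proves the first claim.

Consider the last condition in (6) at the boundary value $e''=\min\{e',t\}$.

- If $e'\le t$, then $m\gtrsim1$ and $J=0$. The ratio of the right side to the left side is of order $n^{1-e'/e_1}$.
- If $e'>t$, then $m\asymp n^{1-e'/t}$ and $2^J\asymp m^{-t/\lambda}$. The ratio is of order $n\varepsilon^{1/e_1}m^{K_\lambda-1}\asymp n^{K_\lambda(1-e'/e_3)}$.

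Both ratios are positive powers of $n$. The condition therefore also holds for a slightly smaller $e''>e_0$, which we now fix.

The function $g(w)=nw^{1/t}(u/w)^{1/\lambda}$ is monotone in $w$. We have $g(u)=n^{1-e''/t}$. Since $u\ge r^{1+\lambda}$, we also have $g(r)=r^{-2}(u/r)^{1/\lambda}\ge r^{-1}$. Hence $g\ge n^c$ on $[u,r]$, for some $c>0$ independent of $L$. Finally,
$$m_la_l\asymp g(w_{l-1})(w_l/w_{l-1})^{1/t},\qquad m_l\gtrsim n^{1-e''/t},\qquad w_l/w_{l-1}=n^{-(e''-e_0)/L}.$$
The first two conditions in (6) follow for large $L$. ∎

### A.2 Proof of Lemma 2

A minimum of $\alpha$-Hölder functions with constant $B$ has the same property.

For an active level-0 cube, $P_X(I^*)\ge\delta_0^d/B$, and $m_0\asymp r^{-2}$. Apply a Poisson tail bound, the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. With probability $1-O(1/n)$, every such $I^*$ contains at least $cm_0$ observations, and their empirical distribution function is uniformly within $r\log n$ of $\bar F(y)=\mathbb P(Y\le y\mid X\in I^*)$.

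Each $Q_k$ varies by at most $Cr$ on $I^*\cap\mathcal X$. So for $x\in I\cap\mathcal X$ and $0<s\le1/B$,
$$\bar F(Q_k(x)+Cr+s)\ge\tau_k+s/B,\qquad \bar F(Q_k(x)-Cr-s)\le\tau_k-s/B.$$
Taking $s=2Br\log n$ gives $|q_{k,i}-Q_k(X_i)|\lesssim r\log n$ for all $i$ and $k$.

Hölder continuity of $Q_k$ now gives $\hat Q_k\ge Q_k-O(r\log n)$ on $\mathcal X$. Every $x\in\mathcal X$ is within $2\delta_0$ of some $X_i$, which gives the reverse bound.

The same proof works under Assumption 4. If an argument of $\bar F$ above leaves $[0,1]$, the corresponding bound on $q_{k,i}\in[0,1]$ is automatic. ∎

### A.3 Proof of Lemma 3

Put
$$\bar f_k(A)=\frac1{\operatorname{vol}A}\int_Af(\hat Q_k(x')\mid x')\,p(x')\,dx'.$$
For a cube $A$ of side $\rho$ and $x\in A\cap\mathcal X$, Taylor expansion in the response and the Poisson variance formula give
$$\begin{aligned}\mathbb EZ_k(A)&=\bar f_k(A)h_k(x)+O(\rho^\alpha+\varepsilon),&\operatorname{Var}Z_k(A)&\lesssim(n\rho^d)^{-1},\\ \mathbb EW_k^a(A)&=\bar f_k(A)+O(a^\lambda),&\operatorname{Var}W_k^a(A)&\lesssim(n\rho^da)^{-1}.\end{aligned}\tag{8}$$
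The first identity uses the Hölder continuity of $h_k$ and the first claim of Lemma 1. We now omit $k$ and argue by induction on $l$. Since $L$ is fixed, constants may grow from one level to the next.

*Part 1.* Let $\mathrm{err}_l=h(x)-\sum_{j\le l}\mathbb EV_j(x)$, so that $|\mathrm{err}_0|\lessapprox w_0$. For an active cube, $\bar f(I^*)\ge3^{-d}B^{-2}$. By (8) and (6),
$$|\bar f(I^*)\,\mathbb E\Lambda_l-1|\lesssim m_l^{-1/4}+m_l^{-\lambda/2}\lesssim w_l/w_{l-1}.$$
By induction, $a_j^\lambda|\mathbb EV_j|\lessapprox u\le w_l$ for $j<l$. Independence of the folds in (4) therefore gives
$$\mathbb EV_l=\bar f(I^*)\,\mathbb E\Lambda_l\cdot\mathrm{err}_{l-1}+\tilde O(w_l)=\mathrm{err}_{l-1}+\tilde O(w_l).$$
This proves both bounds.

*Part 2.* The factor $\Lambda_l$ is bounded. By independence and induction,
$$\mathbb EV_l^2\lessapprox r^2+\frac1{m_l}+\sum_{j<l}\Big(1+\frac1{m_la_j}\Big)\frac1{m_j}\lesssim\frac1{m_l},$$
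where we used $m_l\le m_j\lesssim r^{-2}$ and $m_ja_j\ge1$.

*Part 3.* Since $V_l$ is constant on level-$l$ cubes, we may replace $g$ by its averages $g_I$. This does not increase $\int g^2$.

Condition on the earlier levels. The values of $V_l$ on $I$ and $I'$ are then independent unless $I^*$ meets $I'^*$, and each $I$ has boundedly many such neighbours. By Part 2, the expected conditional variance is
$$\lessapprox\sum_I\delta_l^{2d}g_I^2/m_l=n^{-1}\int g^2.$$
The conditional mean is a constant minus $\sum_{j<l}\int g_jV_j$, where $g_j=g_I\,\mathbb E\Lambda_l(I)\,\mathbb EW^{a_j}(I^*)$ on $I$. These functions are deterministic, satisfy $|g_j|\lesssim|g|$, and are supported on active level-$j$ cubes. The induction hypothesis bounds the variance of the conditional mean. ∎

### A.4 Proof of Lemma 4

On an inactive cell, $D$, $G_k$, $Z_k$, $T_{k,l}$ and $R$ vanish. Fix an active cell $C$ and a point $x\in C\cap\mathcal X$. Write $\bar\Delta_{k,j}=\mathbb E\Delta_{k,j}$ and $\bar f_k=\bar f_k(C)$. By (8),
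$$|\bar\Delta_{k,j}|\lesssim2^{-j\lambda},\qquad \sum_{j\ge0}\bar\Delta_{k,j}=\bar f_k\ge\bar p(C)/B,\qquad \operatorname{Var}\Delta_{k,j}\lesssim2^j/m.$$
Different indices $k$ use independent folds, so expectations of products factor. The resulting series converge absolutely, and
$$\sum_{|\mathbf j|>M}\prod_i|\bar\Delta_{i,j_i}|\lesssim(M+1)^{K-1}2^{-M\lambda}.\tag{9}$$
It follows that $\mathbb ED$, $\mathbb EG_k$ and $\mathbb ET_{k,l}$ are bounded. Since $J\to\infty$, we also get $\mathbb ED=\prod_k\bar f_k+o(1)$.

Define
$$\chi_k=\bar f_k\,\mathbb EG_k-\mathbb ED=\sum_{|\mathbf j_{-k}|\le J<|\mathbf j|}\prod_i\bar\Delta_{i,j_i}.$$
By (9), $|\chi_k|\lessapprox\varepsilon/u$ and $|\mathbb ET_{k,l}-\chi_k|\lessapprox\varepsilon/w_{l-1}$. The grids are nested, so $V_{k,l}(z_C)=V_{k,l}(x)$. Using (8), independence and Part 1 of Lemma 3, we obtain
$$\mathbb E(G_kZ_k)=(\mathbb ED+\chi_k)h_k(x)+O(\varepsilon),$$
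$$\sum_l\mathbb E(T_{k,l}V_{k,l})=\chi_k\{h_k(x)+\tilde O(u)\}+\tilde O(\varepsilon)=\chi_kh_k(x)+\tilde O(\varepsilon).$$
The terms $\chi_kh_k(x)$ cancel in (5). Since $\hat Q_k$ and $v$ vary by $O(\varepsilon)$ on $C$,
$$\mathbb ER=\mathbb ED\sum_kc_k\{\hat Q_k(z_C)+h_k(x)\}+\tilde O(\varepsilon)=v(z_C)\,\mathbb ED+\tilde O(\varepsilon).$$

For the variances, let $A_1,\dots,A_K$ be independent, with bounded means and $\operatorname{Var}A_i\lesssim s_i/m$, where $s_i\ge1$. Expanding $\prod_i\mathbb EA_i^2-\prod_i(\mathbb EA_i)^2$ gives
$$\operatorname{Var}\prod_iA_i\lesssim m^{-1}(1+1/m)^{K-1}\prod_is_i.$$
Each of $D$, $G_kZ_k$ and $T_{k,l}$ is a sum of $O(\log^Kn)$ such products. For the first two, $\prod_is_i\le2^J$. For the third, $\prod_is_i\le2^{J_l}\asymp2^J/a_l$. ∎

### A.5 Proof of Theorem 1

For $\lambda=0$, the result follows from Lemma 2. Let $\lambda>0$. Failure of the pilot contributes $O(1/n)$ to the risk, so we condition on a good pilot and apply Lemma S1.

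There are $O((H/\delta)^d)$ cells in the fit. The statistics $D$, $G_kZ_k$ and $T_{k,l}$ from different cells are independent. By (6),
$$(\delta/H)^d\sigma^2=\frac{2^J(1+1/m)^{K-1}}{nH^d}\lesssim\varepsilon^2.\tag{10}$$
Hence $\mathbb E\|\hat\Gamma-\mathbb E\hat\Gamma\|^2\lessapprox\varepsilon^2$.

It remains to bound the residual vector $\mathcal E$ of Lemma S1. By Lemma 4 and Taylor's theorem, its mean is $\tilde O(\varepsilon+H^\beta)=\tilde O(\varepsilon)$. Its terms involving $D$ and $G_kZ_k$ have variance $\tilde O(\varepsilon^2)$ by (10).

For a term involving $T_{k,l}V_{k,l}$, condition on the folds of Step 2. By Lemmas 3 and 4, the expected conditional variance is
$$\lessapprox\frac{(\delta/H)^d\sigma^2}{a_lm_l}\lesssim\varepsilon^2.$$
Each coordinate of the conditional mean has the form $\int gV_{k,l}$. Here $|g|\lesssim H^{-d}$, and $g$ is supported on active cells of total volume $O(H^d)$. Part 3 of Lemma 3 bounds its variance by $\tilde O(1/(nH^d))=\tilde O(\varepsilon^2)$.

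Lemma S1 now gives risk $\tilde O(n^{-2e'})$. Taking $e'$ close to $e$ proves the theorem. ∎

### A.6 Proof of Lemma 5

Let $\Sigma$ be the set of points in the interior of the box that satisfy $\sum_k\gamma_k\mu_k/f_k=0$. We first show that no nonzero polynomial of degree less than $K$ vanishes on $\Sigma$.

Put $\Pi=\sum_k\gamma_k\mu_k\prod_{i\ne k}f_i$. Suppose a polynomial $P$ vanishes on $\Sigma$, and substitute
$$\mu_1=-\frac{f_1}{\gamma_1}\sum_{k>1}\frac{\gamma_k\mu_k}{f_k}.$$
The resulting rational function vanishes on an open set, and hence identically. So $\Pi$, which has degree one in $\mu_1$, divides $P$ over the field of rational functions in the other variables.

The coefficient of $\mu_1$ in $\Pi$ is $\gamma_1f_2\cdots f_K$. No $f_j$ with $j\ge2$ divides the other coefficient, because of its term $\gamma_j\mu_j\prod_{i\ne j}f_i$. The two coefficients are therefore coprime. By Gauss's lemma, $\Pi$ divides $P$ as a polynomial. Thus $P=0$ or $\deg P\ge K$.

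By finite dimensionality, there is a finite set $A\subset\Sigma$ on which no nonzero polynomial of degree less than $K$ vanishes. Enlarge $A$ so that it contains $(f,0)$ whenever it contains $(f,\mu)$. Form a matrix $\mathbf M$, with columns indexed by $A$, whose rows evaluate:

- the indicators of the distinct values of $f$ in $A$;
- the monomials of degree less than $K$ that involve at least one $\mu_k$.

These rows are linearly independent. In a vanishing linear combination, evaluation at the points $(f,0)$ shows that the indicator coefficients are zero. The choice of $A$ then shows that the others are zero.

Now move each point of $A$, changing only $\mu_1$, so that property 3 holds. The new coordinate tends to the old one as $(z,b)\to(0,0)$. The corresponding matrices $\mathbf M_\pm$ therefore tend to $\mathbf M$. Let $\mathbf p$ be the uniform probability vector on $A$, and set
$$\mathbf p_\pm=\mathbf p+\mathbf M_\pm^\top(\mathbf M_\pm\mathbf M_\pm^\top)^{-1}(\mathbf M-\mathbf M_\pm)\mathbf p.$$
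For a small fixed $z>0$ and all small $b$, the moved points lie in the box and these vectors are positive. They satisfy $\mathbf M_\pm\mathbf p_\pm=\mathbf M\mathbf p$. The indicator rows give total mass one and property 1. Together with the monomial rows, they give property 2. ∎

### A.7 Proof of Theorem 2

Choose $\rho_0>0$ so that the intervals $[\tau_k-\rho_0,\tau_k+\rho_0]$ are disjoint subsets of $(0,1)$. Let $\psi$ be smooth, supported in $(-\rho_0,\rho_0)$, and equal to one on $[-\rho_0/2,\rho_0/2]$. Put $\psi_k(y)=\psi(y-\tau_k)$. All responses below take values in $[0,1]$, and the designs are those of Appendix B.

**Step 1: the exponent $e_1$.** Use one generation of cubes, of side $s_1\asymp n^{-1/(2\beta+d)}$. On a cube with sign $\omega$, take the quantile function $\tau\mapsto\tau+c\,\omega s_1^\beta\psi_1(\tau)$, with $c$ small.

The densities are smooth and within $O(cs_1^\beta)$ of one, and the curves are $\alpha$-Hölder on the support. The squared Hellinger distance between the two signs on one cube is $O(c^2ns_1^{d+2\beta})=O(c^2)$. Lemma S2 gives $\mathcal M_N\gtrsim N^{-2e_1}$.

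**Step 2: the exponent $e_2$.** Let $0<\eta\le1$, $a=n^{-(1+\eta)e_0}$ and $\varepsilon=ca^{1+\lambda}$, with $c\le1/4$ small. Let $U$ be smooth and 2-periodic, with $U=0$ on $[-1/4,1/4]$ and $U=1$ on $[3/4,5/4]$. Define
$$F_\theta(y)=y-\varepsilon\psi_1(y)\,U\Big(\frac{y-\tau_1}{a}\Big)-\theta\Big\{\psi_1(y)-\frac{c_1}{c_2}\psi_2(y)\Big\}.$$
For $\theta=O(a)$, the density lies in $[1/2,2]$ and satisfies Assumption 3. At $\theta_j=ja$, for $j$ in any fixed finite range, substitution gives
$$Q_1=\tau_1+ja+\varepsilon1\{j\text{ odd}\},\qquad Q_2=\tau_2-\frac{c_1}{c_2}ja,\qquad Q_k=\tau_k\quad(k>2).$$
The target therefore alternates between two values at distance $|c_1|\varepsilon$. Lemma S3 gives $\mathcal M_N\gtrsim N^{-2(1+\eta)e_2}$, and $\eta$ is arbitrary.

**Step 3: construction for the exponent $e_3$.** Suppose $e_3<\min\{e_1,e_2\}$. Then $\lambda>0$ and, by (2), $t<e_3<(1+\lambda)t$. For a small constant $c_*$, set
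$$\varepsilon=c_*n^{-e_3},\qquad w=n^{-t},\qquad b=\varepsilon/w,\qquad a=b^{1/\lambda}.$$
Then $a\to0$, $b\to0$ and $w/a\to0$. Use three generations of cubes, with sides
$$s_1\asymp\varepsilon^{1/\beta}\ \gg\ s_2\asymp n^{-1/d}\ \gg\ s_3\asymp\varepsilon^{1/\alpha}.$$
A second-generation cube has expected sample size $m'\asymp1$. A third-generation cube has expected sample size $m\asymp n\varepsilon^{1/t}=b^{1/t}$. In particular, $a\asymp m^{t/\lambda}$.

Choose nonzero $\xi_k$ with $\sum_kc_k\xi_k=0$. Apply Lemma 5 with $\gamma_k=c_k\xi_k$ and small $\vartheta$. Within a first-generation cube with sign $\omega$, draw parameters as follows:

- Each second-generation cube receives an independent uniform sign $\zeta$.
- Each of its third-generation cubes receives an independent draw $(f,\mu)$ from $\pi_\varsigma$, where $\varsigma=-\omega\zeta$.

On such a third-generation cube, let
$$F(y)=y+\sum_k\psi_k(y)\{(f_k-1)(y-\tau_k)-\zeta w\xi_kf_k\}+b\sum_k\mu_k(y-\tau_k)\,\psi\Big(\frac{y-\tau_k}{a}\Big).$$
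Its density has the form
$$A_f(y)+\zeta wE_f(y)+bM_\mu(y).\tag{11}$$
All three functions are uniformly bounded. The first two are affine in $f$. The third is linear in $\mu$ and vanishes outside a set of length $O(a)$ that does not depend on $\mu$. For small $\vartheta$ and large $n$, the density lies in $[1/2,2]$. It satisfies Assumption 3 because $b=a^\lambda$.

For $|y-\tau_k|\le a\rho_0/2$, we have $F(y)=\tau_k+(f_k+b\mu_k)(y-\tau_k)-\zeta w\xi_kf_k$. Since $w/a\to0$, the quantile lies in this interval, and
$$Q_k=\tau_k+\zeta w\xi_k-\zeta\varepsilon\xi_k\frac{\mu_k}{f_k+b\mu_k}.$$
Property 3 of Lemma 5 gives
$$v=\sum_kc_k\tau_k+\omega z\varepsilon.$$
Within a second-generation cube, $Q_k$ varies by $O(\varepsilon)=O(s_3^\alpha)$. Overall it varies by $O(w)=O(s_2^\alpha)$. By the separation of the cubes, every $Q_k$ is $\alpha$-Hölder on the support.

**Step 4: distance between the hypotheses.** Fix a second-generation cube and condition on its covariates, say $\nu$ of them. Their law does not depend on $\omega$. Let $\mathcal L_{\varsigma,\zeta}$ be the joint density of the responses after averaging $(f,\mu)$ under $\pi_\varsigma$. The density under $\omega$ is $P_\omega=\frac12\sum_\zeta\mathcal L_{-\omega\zeta,\zeta}$, so
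$$P_+-P_-=-\frac12\sum_{\varsigma,\zeta}\varsigma\zeta\,\mathcal L_{\varsigma,\zeta}.\tag{12}$$
If every third-generation cube contains fewer than $K$ covariates, property 2 of Lemma 5 shows that $\mathcal L_{\varsigma,\zeta}$ does not depend on $\varsigma$. Then (12) vanishes.

In general, expand the product of the densities (11) into $3^\nu$ terms. Terms without a factor $M_\mu$ cancel in (12), by property 1. Terms without a factor $E_f$ do not depend on $\zeta$, and also cancel. Every remaining term has $L^2$ norm at most $C^\nu wb\sqrt a$. Since $P_\pm\ge2^{-\nu}$, we get, after enlarging $C$,
$$\int(\sqrt{P_+}-\sqrt{P_-})^2\le C^\nu\varepsilon^2a\cdot1\{\text{some third-generation cube has at least }K\text{ points}\}.$$
Given $\nu$, this event has probability at most $\binom\nu K(m/m')^{K-1}$. The variable $\nu$ is Poisson with bounded mean. Averaging over the covariates therefore bounds the squared Hellinger distance by $O(\varepsilon^2am^{K-1})$.

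A first-generation cube contains $O(ns_1^d)$ independent second-generation cubes. Its squared Hellinger distance is consequently at most a constant times
$$n\varepsilon^{2+d/\beta}m^{K_\lambda-1}\asymp\big(n\varepsilon^{1/e_3}\big)^{K_\lambda}=c_*^{K_\lambda/e_3}.$$
The implied constants do not depend on $c_*$. For small $c_*$, Lemma S2 gives $\mathcal M_N\gtrsim N^{-2e_3}$. ∎

### A.8 Proof of Corollary 1

The rate follows from Theorems 1 and 2. By (2), $e_3\ge e_1$ if and only if $t\ge e_1$, which gives Part 1. For $\lambda=0$, we have $e_2=e_0<\min\{e_1,t\}$, which gives Part 2.

Under the conditions of Part 3, $e_3<e_1$, and (7) gives $e_3\le2e_0\le e_2$. The monotonicity and the limit follow from (2). ∎

### A.9 Proof of Theorem 3

*Upper bounds.* Use a single fold of mean size $n=N/2$. Averaging the pilots attains exponent $e_0$, by Lemma 2.

Since $\tau_k\in[(k-1)/K,k/K]$ and the quantile function is monotone with values in $[0,1]$,
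$$|v(x)-\mathbb E(Y\mid X=x)|\le1/K.$$
Apply Step 4 of the estimator with $H=n^{-1/(2\beta+d)}$, $\delta\asymp n^{-1/\alpha}$ and $m=n\delta^d$, taking
$$D(C)=m^{-1}\sum_i1\{X_i\in C\},\qquad R(C)=m^{-1}\sum_iY_i1\{X_i\in C\}.$$
These statistics are independent across cells and have variances $O(1/m)$. Also $\mathbb ED=\bar p(C)$ and $\mathbb ER=v(z_C)\mathbb ED+O(1/K+1/n)$. Lemma S1 gives risk $O(N^{-2e_1}+K^{-2})$. The better of the two estimators has the stated exponent.

*Lower bounds.* Repeat Step 1 of A.7 with $\tau(1-\tau)$ in place of $\psi_1(\tau)$. Its average over the levels lies in $[1/6,1/4]$, so $\mathcal M_N\gtrsim N^{-2e_1}$.

Next fix $0<\eta\le1$. Let $a$ be the largest number of the form $1/\{i(K+1)\}$, with $i$ a positive integer, that does not exceed $n^{-(1+\eta)e_0}$. Then every $\tau_k$ belongs to $a\mathbb Z$, and $a\asymp N^{-\max\{\kappa,(1+\eta)e_0\}}$.

Let $S$ be smooth and compactly supported in $(0,1)$, with $\int S=0$ and $S=1$ on $[1/8,5/8]$. Let $\mathcal I$ be the largest subinterval of $[1/4,1/2]$ with endpoints in $a\mathbb Z$. Define
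$$\Theta(y)=y+\frac a{100}\sin(2\pi y/a)\,1\{y\in\mathcal I\},\qquad F_\theta=\Theta^{-1}-\theta S.$$
For $\theta=O(a)$, the density of $F_\theta$ lies in $[1/2,2]$.

Let $q_\theta$ be the inverse of $y\mapsto y-\theta S(y)$. The map $\Theta$ preserves $\mathcal I$ and fixes every point outside it, and $S=1$ on $\mathcal I$. Hence
$$F_\theta^{-1}(\tau_k)=q_\theta(\tau_k)+\frac a{100}\sin(2\pi\theta/a)\,1\{\tau_k+\theta\in\mathcal I\}.$$
The function $q_\theta(\tau)-\tau$ has integral $\theta\int S=0$ and derivative $O(\theta)$. Its average over the levels is therefore $O(\theta/K)=o(a)$. Uniformly for $\theta=O(a)$, the target is thus
$$v(\theta)=\frac12+\frac a{400}\sin(2\pi\theta/a)+o(a).$$
This function is continuous in $\theta$. For $j$ in any fixed finite range, the intermediate value theorem gives a point $\theta_j$ strictly between $(2j+1)a/4$ and $(2j+3)a/4$ with
$$v(\theta_j)=\frac12+(-1)^j\frac a{500}.$$
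Lemma S3 yields $\mathcal M_N\gtrsim a^2$. Since $\eta$ is arbitrary, the theorem follows. ∎

## B Supporting Definitions and Lemmas

**Lemma S1 (Local polynomial fit).** Apply Step 4 of the estimator to arbitrary square-integrable statistics $D(C)$ and $R(C)$, with $H\to0$ and $\delta=o(H)$. Suppose that $\mathbb ED(C)\ge c\,\bar p(C)^q-o(1)$ uniformly, for fixed $c,q>0$. Let $x_0\in\mathcal X$, let $P$ be the Taylor polynomial of $v$ at $x_0$ of degree $\lceil\beta\rceil-1$, and put
$$\mathcal E=(\delta/H)^d\sum_C\{R(C)-D(C)P(z_C)\}\Phi_C.$$
Then
$$\mathbb E\{\hat v(x_0)-v(x_0)\}^2\lesssim\mathbb E\|\hat\Gamma-\mathbb E\hat\Gamma\|^2+\mathbb E\|\mathcal E\|^2.$$

*Proof.* Translate $x_0$ to the origin and rescale space by $1/H$. The cells in the fit lie in $[-3,3]^d$. By Assumption 1, $(\delta/H)^d\sum_C\bar p(C)\ge1/B$ and $\bar p\le B$. So the cells with $\bar p(C)\ge1/(2\cdot6^dB)$ have rescaled volume at least $1/(2B^2)$.

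Among polynomials of bounded degree with unit coefficient norm, the volume of the subset of $[-3,3]^d$ where the absolute value is at most $s$ tends to zero uniformly as $s\to0$. This follows from compactness of the unit sphere, because a nonzero polynomial has a null zero set. Replacing a polynomial by its values at cell centres changes it by $O(\delta/H)$. Hence the smallest eigenvalue of $\mathbb E\hat\Gamma$ is at least some constant $c'>0$.

If $\|\hat\Gamma-\mathbb E\hat\Gamma\|\le c'/2$, then $|\hat v(x_0)-v(x_0)|\le2\|\mathcal E\|/c'$. Otherwise the error is at most $2B$, and Markov's inequality bounds the probability of this case. ∎

**Definition S1 (Generations of cubes).** Generation zero is $[0,1]^d$, with side $s_0=1$. To form the next generation, divide each cube into equal subcubes, and keep the concentric closed cube of half the side in each. Let $s_g$ be the side in generation $g$. The design is uniform on the last generation, and we use at most three generations.

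Distinct cubes of generation $g$ are at distance at least $s_g$, and the design density is at most $8^d$. To check the rest of Assumption 1, consider a ball of radius $\rho$ about a support point.

If $\rho$ is at most the last side, the ball meets the support in volume at least $\rho^d$. Otherwise $s_{g+1}\le\rho\le s_g$ for some $g$. The ball then contains the point's own cube of generation $g+1$. If $\rho\ge8s_{g+1}$, it contains at least $\{\rho/(4s_{g+1})\}^d$ such cubes. Each has mass at least $s_{g+1}^d$. In all cases the ball has mass at least $(\rho/8)^d$.

**Lemma S2 (Assouad's argument).** Give each first-generation cube a sign $\omega$, and a prior on its conditional laws that depends on that sign, independently across cubes. Suppose that:

- the resulting laws satisfy the conditions on the curves $Q_k$ and on the conditional density;
- on the support in each cube, $v=v_0+\omega\varepsilon$, where $v_0$ is a bounded constant and $|\varepsilon|\lesssim s_1^\beta$;
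- the two mixture laws of the data in each cube satisfy $\int(\sqrt{dP_+}-\sqrt{dP_-})^2\le1/4$.

Then the minimax risk for the Poisson sample is at least a constant times $\varepsilon^2$.

*Proof.* Smooth bumps equal to one on the first-generation cubes extend $v$ to a member of $\mathcal H^\beta(B)$. So all the laws belong to the model.

Draw the signs independently and uniformly. The data outside a cube are independent of its sign and of the data inside it. The two laws inside have total variation distance at most $1/2$, so every test of the sign errs with probability at least $1/4$.

Consider the test that picks whichever of $v_0\pm\varepsilon$ is closer to $\hat v$ in $L^2(P_X)$ on the cube. When it errs, the loss on that cube is at least $\varepsilon^2$ times the cube's mass. Summing over cubes proves the claim. ∎

**Lemma S3 (Alternating targets).** Fix $0<\eta\le1$ and an integer $M>4/\eta$. Let $F_\theta=F_0-\theta S$, for $0\le\theta\le\rho\asymp n^{-(1+\eta)e_0}$, be distribution functions on $[0,1]$. Suppose that $S'$ is uniformly bounded, and that the densities lie in $[1/2,2]$ and satisfy the density assumption of the model. Suppose also that at points $\theta_0<\dots<\theta_M$ in $[0,\rho]$, the target alternates between two values at distance $\varepsilon$. Then the minimax risk for the Poisson sample is at least a constant times $\varepsilon^2$.

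*Proof.* The quantiles in this family differ by $O(\rho)$. Use one generation of cubes, with $s_1^\alpha$ of order $\rho$ and a sufficiently large constant factor. Any assignment of $\theta$ to the cubes then gives $\alpha$-Hölder curves. There are $O(n^2)$ cubes, and the expected sample size $m$ of each satisfies $m\rho^2\asymp n^{-\eta}$.

The divided-difference weights $\prod_{i\ne j}(\theta_j-\theta_i)^{-1}$ alternate in sign and annihilate polynomials of degree less than $M$. Normalizing their positive and negative parts gives probability measures $\nu_0$ and $\nu_1$, on the even and odd points, with equal moments below order $M$. Under hypothesis $i$, draw $\theta$ independently from $\nu_i$ in each cube. The target is constant under each hypothesis, and the two constants differ by $\varepsilon$.

Let $\ell_\theta$ be the likelihood ratio of the data in one cube relative to $\theta=0$, and let $\Gamma_0=\int(S')^2/F_0'$. The Poisson exponential formula gives $\mathbb E_0\ell_\theta\ell_{\theta'}=\exp(m\Gamma_0\theta\theta')$. Hence
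$$\mathbb E_0\Big\{\int\ell_\theta\,d(\nu_1-\nu_0)\Big\}^2=\sum_{j\ge M}\frac{(m\Gamma_0)^j}{j!}\Big\{\int\theta^j\,d(\nu_1-\nu_0)\Big\}^2\lesssim n^{-\eta M}.$$
By Cauchy–Schwarz and summation over cubes, the total variation distance between the hypotheses is $O(n^{2-\eta M/2})=o(1)$. Every test therefore has average error probability at least $1/2-o(1)$. Applying this to the test that picks the constant closer to $\hat v$ gives risk at least $\{1/8-o(1)\}\varepsilon^2$. ∎
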